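# A short proof of two minimax inequalities in $G$-convex spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We derive Balaj's two minimax inequalities in compact $G$-convex spaces directly from Sperner's lemma, under his quasiconvexity, transfer semicontinuity and comparison hypotheses. The main one, of von Neumann–Sion type, follows from one open cover of one simplex. The proof uses no fixed point theorem, partition of unity or product of $G$-convex spaces. It needs no separation axiom, and only one of the two spaces has to be compact.

*Keywords:* $G$-convex space; Minimax inequality; Sperner's lemma; Symmetrization

## 1. Introduction

Balaj [1] established two minimax inequalities in the $G$-convex spaces of Park and Kim [2]. One extends Fan's minimax inequality [3]. The other, his main result [1, Theorem 4], extends Fan's two-function version [4] of Sion's theorem [5].

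Inequalities of the second kind require two points, one in each space, each suitably placed with respect to the other. There are two customary ways to find them. The first is to put a convexity on the product of the spaces and apply a fixed point or intersection theorem there, as in [1,6]. The second is to construct continuous selections from partitions of unity and apply a fixed point theorem to a composition, in the tradition of [7,8].

The proof below needs neither construction. We choose finitely many generators for each space and take all of them together as the vertices of one simplex. The hypotheses give an open cover of this simplex, and a single application of Sperner's lemma yields both points. The idea is borrowed from the symmetrization of bimatrix games by Griesmer, Hoffman and Robinson [9], which has a predecessor for matrix games in [10]. There, the strategies of two players are pooled, and the two blocks of a probability vector are normalized separately. Our contribution is to apply this device to open covers; we have not seen it used for the inequalities considered here.

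We begin with the definitions. Topological spaces need not be Hausdorff, and numerical functions may take values in $\overline{\mathbb R}=[-\infty,+\infty]$. The family of nonempty finite subsets of a set $D$ is written $\langle D\rangle$. For a nonempty finite set $A$ and $p\in[0,\infty)^A$, put $\operatorname{supp}p=\{z\in A:p_z>0\}$, and let
$$\Delta_A=\Big\{p\in[0,\infty)^A:\sum_{z\in A}p_z=1\Big\}.$$

A *$G$-convex space* $(X,D;\Gamma)$ is given by a topological space $X$, a nonempty set $D$ and sets $\Gamma(A)\subset X$, $A\in\langle D\rangle$, with the following property. Every $A\in\langle D\rangle$ admits a continuous map $\Phi_A:\Delta_A\to X$ such that $\Phi_A(p)\in\Gamma(J)$ whenever $\operatorname{supp}p\subset J\subset A$.

**Remark 1.** We extend $\Phi_A$ to all nonzero $p\in[0,\infty)^A$ by setting $\Phi_A(p)=\Phi_A(p/\sum_z p_z)$. The extension is continuous, has the same compact range $\Phi_A(\Delta_A)$, and satisfies
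$$\Phi_A(p)\in\Gamma(\operatorname{supp}p). \tag{1}$$

Let $Y$ be a nonempty set, $t,f:X\times Y\to\overline{\mathbb R}$ and $s:D\times Y\to\overline{\mathbb R}$. Then:

(a) $t$ is *$G$-$s$-quasiconvex in the first variable* if $t(x,y)\le\max_{z\in A}s(z,y)$ for all $A\in\langle D\rangle$, $x\in\Gamma(A)$ and $y\in Y$;

(b) $t$ is *$G$-$s$-quasiconcave in the first variable* if $t(x,y)\ge\min_{z\in A}s(z,y)$ for all such $A$, $x$ and $y$;

(c) $f$ is *transfer upper semicontinuous in the first variable* if, whenever $\lambda\in\mathbb R$ and $f(x,y)<\lambda$, some $y'\in Y$ satisfies $f(\cdot,y')<\lambda$ on a neighborhood of $x$;

(d) $f$ is *transfer lower semicontinuous in the first variable* if $-f$ satisfies (c).

The corresponding notions in the second variable are obtained by exchanging the arguments.

**Remark 2.** Suppose that $f$ satisfies (c) and that each $y\in Y$ admits $z\in D$ with $s(z,\cdot)\le f(\cdot,y)$, where now $s$ is defined on $D\times X$. Then for every real $\lambda>\sup_x\inf_y f(x,y)$, the open sets
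$$\operatorname{int}\{x\in X:s(z,x)<\lambda\},\qquad z\in D,$$
cover $X$. Indeed, given $x$, some $y$ has $f(x,y)<\lambda$. Hence some $y'$ has $f(\cdot,y')<\lambda$ near $x$, and so some $z$ has $s(z,\cdot)<\lambda$ near $x$. Changing signs gives the dual statement for (d), with all inequalities reversed and with $\sup$ and $\inf$ exchanged. The order of the arguments plays no role.

Apart from elementary compactness facts and the existence of arbitrarily fine triangulations of a simplex, we use only the following combinatorial result.

**Sperner's lemma [11].** *Let $I$ be a nonempty finite set. If every vertex $p$ of a triangulation of $\Delta_I$ receives a label from $\operatorname{supp}p$, then the vertices of some simplex of the triangulation carry all the labels in $I$.*

## 2. Main results

Our lemma is the Knaster–Kuratowski–Mazurkiewicz theorem [12], stated for the complementary open sets. We include the classical argument.

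**Lemma 1.** *Let $I$ be a nonempty finite set and $(O_i)_{i\in I}$ an open cover of $\Delta_I$. Then some $p\in\Delta_I$ belongs to $O_i$ for every $i\in\operatorname{supp}p$.*

**Proof.** Otherwise each $p\in\Delta_I$ can be given a label $i\in\operatorname{supp}p$ with $p\notin O_i$. Take a triangulation whose mesh is less than a Lebesgue number of the cover. Each of its simplices lies in some $O_i$, and therefore has no vertex labelled $i$. This contradicts Sperner's lemma. $\square$

The inequality of Fan type [1, Theorem 3] follows at once. We state it with the evident misprints corrected.

**Theorem 2.** *Let $(X,D;\Gamma)$ be a $G$-convex space with $X$ compact, and let $Y$ be a nonempty set. Assume that $t:X\times X\to\overline{\mathbb R}$, $s:X\times D\to\overline{\mathbb R}$ and $f:X\times Y\to\overline{\mathbb R}$ have these properties:*

(i) *$t$ is $G$-$s$-quasiconvex in the second variable;*

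(ii) *$f$ is transfer upper semicontinuous in the first variable;*

(iii) *each $y\in Y$ admits $z\in D$ with $s(\cdot,z)\le f(\cdot,y)$.*

*Then $\inf_{x\in X}t(x,x)\le\sup_{x\in X}\inf_{y\in Y}f(x,y)$.*

**Proof.** Let $\lambda$ be any real number greater than the right-hand side; if there is none, there is nothing to prove. By Remark 2 and compactness, there is $A\in\langle D\rangle$ such that the sets $V_z=\operatorname{int}\{x:s(x,z)<\lambda\}$, $z\in A$, cover $X$. Apply Lemma 1 to their preimages in $\Delta_A$. We obtain $p$ such that $x=\Phi_A(p)$ lies in $V_z$ for all $z\in\operatorname{supp}p$. By (1) and (i),
$$t(x,x)\le\max_{z\in\operatorname{supp}p}s(x,z)<\lambda.\qquad\square$$

We turn to the main result, whose proof does not use Theorem 2. When both spaces are compact Hausdorff and the functions are real-valued, it is [1, Theorem 4].

**Theorem 3.** *Let $(X_1,D_1;\Gamma_1)$ and $(X_2,D_2;\Gamma_2)$ be $G$-convex spaces with $X_2$ compact, and let $Y_1,Y_2$ be nonempty sets. Assume that the functions*
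$$t_1,t_2:X_1\times X_2\to\overline{\mathbb R},\qquad s_1:D_1\times X_2\to\overline{\mathbb R},\qquad s_2:X_1\times D_2\to\overline{\mathbb R},$$
$$f_1:Y_1\times X_2\to\overline{\mathbb R},\qquad f_2:X_1\times Y_2\to\overline{\mathbb R}$$
*have these properties:*

(i) *$t_1\le t_2$;*

(ii) *$t_1$ is $G$-$s_1$-quasiconcave in the first variable;*

(iii) *$t_2$ is $G$-$s_2$-quasiconvex in the second variable;*

(iv) *$f_1$ is transfer lower semicontinuous in the second variable;*

(v) *$f_2$ is transfer upper semicontinuous in the first variable;*

(vi) *each $y_1\in Y_1$ admits $z\in D_1$ with $s_1(z,\cdot)\ge f_1(y_1,\cdot)$;*

(vii) *each $y_2\in Y_2$ admits $w\in D_2$ with $s_2(\cdot,w)\le f_2(\cdot,y_2)$.*

*Then*
$$\inf_{x_2\in X_2}\sup_{y_1\in Y_1}f_1(y_1,x_2)\le\sup_{x_1\in X_1}\inf_{y_2\in Y_2}f_2(x_1,y_2).$$

**Proof.** Write $\Phi_A$ and $\Psi_B$ for the maps of Remark 1 with values in $X_1$ and $X_2$, respectively. Suppose that the inequality fails, and take a real $\lambda$ strictly between its two sides. By (iv)–(vii) and Remark 2, the sets
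$$U_z=\operatorname{int}\{x_2:s_1(z,x_2)>\lambda\}\quad(z\in D_1),\qquad V_w=\operatorname{int}\{x_1:s_2(x_1,w)<\lambda\}\quad(w\in D_2)$$
cover $X_2$ and $X_1$, respectively. Choose $A\in\langle D_1\rangle$ such that $(U_z)_{z\in A}$ covers $X_2$. Then choose $B\in\langle D_2\rangle$ such that $(V_w)_{w\in B}$ covers the compact range of $\Phi_A$.

Let $I$ be the disjoint union of $A$ and $B$. Write the points of $\Delta_I$ as $(a,b)$, with $a\in[0,\infty)^A$ and $b\in[0,\infty)^B$, and put
$$
\begin{aligned}
O_z&=\{(a,b)\in\Delta_I:\ b\ne0,\ \Psi_B(b)\in U_z\}&&(z\in A),\\
O_w&=\{(a,b)\in\Delta_I:\ a\ne0,\ \Phi_A(a)\in V_w\}&&(w\in B).
\end{aligned}
$$
These sets are open by continuity. The $O_z$ cover the points with $b\neq0$ and the $O_w$ cover those with $a\ne0$, so together they cover $\Delta_I$.

Let $(a,b)$ be the point given by Lemma 1. If $a\ne0$, this point lies in some $O_z$, so $b\ne0$. If $b\neq0$, it lies in some $O_w$, so $a\ne0$. Since $a$ and $b$ cannot both vanish, neither does. Thus $x_1=\Phi_A(a)$ and $x_2=\Psi_B(b)$ are defined, with $x_2\in U_z$ for all $z\in\operatorname{supp}a$ and $x_1\in V_w$ for all $w\in\operatorname{supp}b$. Now (1) and (i)–(iii) give
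$$\lambda<\min_{z\in\operatorname{supp}a}s_1(z,x_2)\le t_1(x_1,x_2)\le t_2(x_1,x_2)\le\max_{w\in\operatorname{supp}b}s_2(x_1,w)<\lambda,$$
a contradiction. $\square$

**Remark 3.** If $X_1$ is compact instead of $X_2$, choose $B$ first and then $A$; the rest of the proof is unchanged. Choosing the finite sets in succession is a standard device for convex sets; see, for example, the proof of [13, Theorem 12].

**Remark 4.** A tool of the strength of Sperner's lemma is to be expected, because Theorem 3 immediately implies Brouwer's theorem. Let $K\subset\mathbb R^n$ be nonempty, compact and convex, let $h:K\to K$ be continuous, and put $\delta=\min_{x\in K}\|x-h(x)\|$. Take $X_i=D_i=Y_i=K$, let $\Gamma_i$ be the convex hull, and set
$$t_1=s_1=f_1=\delta-\|x_1-h(x_2)\|,\qquad t_2=s_2=f_2=\|x_1-x_2\|.$$
Condition (i) follows from the triangle inequality, and (ii)–(vii) are clear. The conclusion reads $\delta\le0$, so $h$ has a fixed point.

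We close by comparing the proof of Theorem 3 with earlier arguments. The proof in [1] quotes a Fan–Browder theorem for $G$-convex spaces and a theorem on products of such spaces. It derives a second fixed point theorem and then checks its hypotheses for three set-valued maps on $X_1\times X_2$. Here all of this is replaced by Lemma 1 and the cover $(O_i)_{i\in I}$.

The shortest alternative known to us adapts the selection method of [7,8]. After the same choice of $A$ and $B$, it uses partitions of unity to construct continuous maps $\Delta_A\to\Delta_B$ and $\Delta_B\to\Delta_A$, and applies Brouwer's theorem to their composition. A variant constructs one of these maps and then applies Lemma 1. Passing to $\Delta_I$ removes the selection step altogether, since Lemma 1 applies directly to the preimages of the given sets.

Finally, the elementary arguments of [14] and [13, Theorem 17] avoid even Sperner's lemma. They require each function to be both quasiconcave in one variable and quasiconvex in the other, and so do not cover Theorem 3.
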